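# The Critical Proximal Weight of Parallel Best-Response Algorithms for Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a coercive sum of a smooth $\mu$-weakly convex function and a convex function that is separable over $N$ blocks. The algorithms move selected blocks, with a diminishing step-size, toward exact global minimizers of their proximal subproblems. The theorem of Facchinei, Sagratella and Scutari covers every proximal weight $\tau>\mu$, and we ask how far this bound can be lowered. If each iteration updates the $p$ blocks with the smallest subproblem values ($p=N$ is the Jacobi method), stationarity of all limit points is guaranteed if and only if $\tau>(1-1/p)\mu$. If blocks are ranked by the length of their moves, then for every $\tau<(1-1/N)\mu$ there is an unconstrained problem on which, with small step-sizes, the method fails from an open set of starting points, however many blocks it updates. If all the selections permitted by the original theorem are allowed, no $\tau<\mu$ suffices, even for two blocks.

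**Keywords:** Parallel optimization, Jacobi method, nonconvex subproblems, greedy selection, lower bounds.

## 1. Introduction

Problems of the form

$$\min_{x\in X}\ V(x)\triangleq F(x)+G(x), \tag{1}$$

with $F$ smooth and $G$ convex and block separable, invite a simple parallel strategy. Each block minimizes $V$ plus a proximal term of weight $\tau$, with the other blocks frozen. Some of the blocks then take a short step toward their minimizers.

Facchinei, Sagratella and Scutari [1, 2] placed this strategy in a general framework and proved that its limit points are stationary. Their theorem requires strongly convex subproblems, as do later analyses such as [3, 4]. The discussion of Example #1 in [1] points out that a Jacobi-type method converges for nonconvex $F$ as well. Indeed, if $F+\frac\mu2\|\cdot\|^2$ is convex, the theorem applies whenever $\tau>\mu$. It is natural to ask whether this much convexification is needed.

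For sequential methods it is not. Exact cyclic minimization can cycle [5], but any positive proximal weight repairs it [6, 7]. So does a full update of the single block that gives the largest improvement [8]. Parallel methods with nonconvex subproblems have instead used a synchronization step that enforces descent [9], or sufficiently large proximal weights [10]. We are not aware of a sharp bound on $\tau$ for the damped parallel iteration.

In this paper we give such a bound and show that the way blocks are selected matters. Throughout, the subproblems have a common weight $\tau>0$ and are solved exactly and globally. We prove the following.

i) When the $p$ blocks with the best subproblem *values* are updated with diminishing step-sizes, the critical weight is exactly $(1-1/p)\mu$. Above it, all limit points are stationary even if the subproblems are nonconvex. At or below it, the iterates can converge to a nonstationary point.

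ii) When the blocks with the longest *moves* are updated, no weight below $(1-1/N)\mu$ is safe, even if only one block moves at a time. For small step-sizes the failure occurs from an open set. With $N\ge3$, the iterates can follow any prescribed smooth flow in a trapping region without equilibria.

iii) For the selection rule of [1] in its full generality, the constant $\mu$ cannot be lowered, whatever the greediness parameter.

The two rankings correspond to the Gauss–Southwell-$q$ and -$r$ rules of Tseng and Yun [11]. Their progress on convex problems was compared in [12]. The case $p=1$ of i) is a damped proximal variant of [8].

Our Lyapunov function is a sum of partial Moreau envelopes. For $p=N$ it equals $NV$ minus the regularized Nikaido–Isoda gap function [13]. Moreau envelopes also serve as Lyapunov functions for weakly convex problems in [14]. The idea of embedding arbitrary dynamics in a structured system goes back at least to Smale [15].

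## 2. Problem Definition

Let $X=X_1\times\cdots\times X_N$, $\mathcal N=\{1,\dots,N\}$ and $G(x)=\sum_i g_i(x_i)$. We keep the five blanket assumptions of [1] and give a name to the modulus of nonconvexity.

- **(A1)** The sets $X_i\subseteq\mathbb R^{n_i}$ are nonempty, closed and convex.
- **(A2)** $F$ is continuously differentiable near $X$.
- **(A3)** $\nabla F$ is $L_F$-Lipschitz on $X$.
- **(A4)** Each $g_i$ is convex and continuous on $X_i$.
- **(A5)** $V$ is coercive on $X$. We write $V^*=\min_X V$.
- **(A6)** $F+\frac\mu2\|\cdot\|^2$ is convex on $X$, where $\mu>0$.

By (A3), one may always take $\mu=L_F$ in (A6). A point $x\in X$ is *stationary* if

$$\nabla F(x)^T(y-x)+G(y)-G(x)\ge0\qquad\text{for all }y\in X.$$

The step-sizes are *diminishing* if

$$\gamma^k\in(0,1],\qquad \gamma^k\to0,\qquad \sum_k\gamma^k=\infty. \tag{2}$$

## 3. Main Results

**Best responses.** For $x\in X$, the subproblem of block $i$ is

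$$\Psi_i(x)\triangleq\min_{u\in X_i}\Big\{V(u,x_{-i})+\frac\tau2\|u-x_i\|^2\Big\}. \tag{3}$$

Global minimizers exist by (A5), and we call them *best responses*. Clearly $V^*\le\Psi_i(x)\le V(x)$.

We call $x$ a *fixed point* if each $x_i$ is a best response at $x$. Fixed points are stationary, as one sees by adding the first-order conditions of the problems (3).

> **Algorithm 1: Parallel Best-Response Algorithm**
>
> **Data:** $\tau>0$, $\{\gamma^k\}\subset(0,1]$, $x^0\in X$. For $k=0,1,\dots$:
>
> (S.1) For each $i$, choose a best response $\hat x_i^k$ at $x^k$, and set $d_i^k=\hat x_i^k-x_i^k$.
>
> (S.2) Choose a nonempty set $S^k\subseteq\mathcal N$.
>
> (S.3) Set $x_i^{k+1}=x_i^k+\gamma^kd_i^k$ for $i\in S^k$, and $x_i^{k+1}=x_i^k$ otherwise.

**Selecting the blocks.** We consider three rules for (S.2).

- **(R1) Best values.** For a fixed $p$, the set $S^k$ consists of $p$ indices with the smallest values $\Psi_i(x^k)$.
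- **(R2) Longest moves.** $\|d_i^k\|\ge\|d_j^k\|$ whenever $i\in S^k$ and $j\notin S^k$. The size of $S^k$ is free.
- **(R3) The rule of [1].** For a fixed $\rho\in(0,1]$, the set $S^k$ contains some $i$ with $\|d_i^k\|\ge\rho\max_j\|d_j^k\|$.

Rule (R2) is a special case of (R3). It includes the Jacobi and Gauss–Southwell rules, as well as the threshold rule $S^k=\{i:\|d_i^k\|\ge\rho\max_j\|d_j^k\|\}$.

For $\tau>\mu$, Algorithm 1 with (R3) is the exact algorithm of [1] with approximation $P_i(u;x)=F(u,x_{-i})+\frac\mu2\|u-x_i\|^2$ and proximal weight $\tau-\mu$. Its limit points are therefore stationary under (2) and $\sum_k(\gamma^k)^2<\infty$ [1, Theorem 1].

Our results concern smaller weights. Set

$$\tau_p\triangleq\Big(1-\frac1p\Big)\mu ,$$

and let $d_S$ denote the vector $d$ with the blocks outside $S$ set to zero.

**Theorem 1.** *Consider Algorithm 1 with rule (R1), where $1\le p\le N$.*

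*(a) Assume (A1)–(A6), $\tau>\tau_p$ and $\sum_k\gamma^k=\infty$. Assume also that, for some $k_0$,*

$$\gamma^k\le\frac{p(\tau-\tau_p)}{\tau+(p-1)L_F}\qquad\text{for all }k\ge k_0,$$

*as is the case under (2). Then $\{x^k\}$ is bounded, and every limit point is a fixed point and hence stationary. Moreover,*

$$\sum_{k\ge k_0}\gamma^k\|d^k_{S^k}\|^2\le\frac{2\,(V(x^{k_0})-V^*)}{\tau-\tau_p}. \tag{4}$$

*(b) Let $0<\tau\le\tau_p$. There is a problem satisfying (A1)–(A6), with scalar blocks, $X=[-1,1]^N$, $G=0$ and $L_F=\mu$, such that for every sequence obeying (2) some run converges to a nonstationary point. If $\tau<\tau_p$, the function $F$ can be taken quadratic.*

The examples for (b) use symmetric starting points. The next theorem shows that failure does not depend on such a choice.

Call $(v,K)$ a *trap* in $\mathbb R^m$ if:

- $K=\{\Phi\le0\}$ is nonempty and compact, with $\Phi$ smooth;
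- $v$ is a smooth, compactly supported vector field of unit length near $K$;
- $\nabla\Phi^Tv<0$ wherever $\Phi=0$.

Any smooth field that has no zero in $K$ and satisfies the last condition becomes a trap after rescaling, with the same orbits in $K$.

For $x\in(\mathbb R^m)^N$, write $\bar x=\frac1N\sum_ix_i$ and $\Pi x=(x_i-\bar x)_{i=1}^N$. The map $\Pi$ is an orthogonal projection.

**Theorem 2.** *Let $N\ge2$ and $0<\tau<\tau_N$. Let $(v,K)$ be any trap if $N\ge3$, and a suitable annular trap in $\mathbb R^2$ if $N=2$. There are a coercive $F:(\mathbb R^m)^N\to\mathbb R$ with $\mu$-Lipschitz gradient and constants $\lambda,r,\bar\gamma,C>0$ such that the following hold for the unconstrained problem with $G=0$.*

*(a) The set $\Omega=\{x:\bar x\in K,\ \|\Pi x\|\le r\}$ is compact, has nonempty interior and contains no stationary point. Best responses are unique on $\Omega$.*

*(b) Every run with $x^0\in\Omega$, rule (R2) and step-sizes $\gamma^k\le\bar\gamma$ stays in $\Omega$ and satisfies*

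$$\bar x^{k+1}=\bar x^k+\gamma^k\lambda\frac{|S^k|}{N}\big(v(\bar x^k)+b^k\big),\qquad\|b^k\|\le C\|\Pi x^k\|. \tag{5}$$

*If (2) holds too, then $\Pi x^k\to0$.*

*(c) For $N\ge3$ and $S^k=\mathcal N$, part (b) holds for all step-sizes in $(0,1]$.*

Finally, the remaining freedom in (R3) removes all the room below $\mu$.

**Theorem 3.** *Let $N\ge2$ and $0<\tau<\mu$. There are a problem satisfying (A1)–(A6), with $F\in C^\infty$, $G=0$ and $X$ a product of simplices, and a constant $\bar\gamma>0$ with the following property. For every sequence $\gamma^k\le\bar\gamma$ obeying (2), some run of Algorithm 1 converges to a nonstationary point, although every $S^k$ contains a block with the longest move. This run obeys (R3) for every $\rho\in(0,1]$.*

**On the range $\tau_p<\tau<\mu$.** Here the best responses can jump, and $d_i^k$ need not be a descent direction for $V$. The proof in [1] relies on excluding both phenomena. We show instead that the sum of the $p$ smallest values $\Psi_i$ decreases. The price is that (3) must be solved globally, which is realistic mainly for small blocks.

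**On the choice of the selection rule.** Suppose one block is updated per iteration. Choosing it by value works for every $\tau>0$, whereas choosing it by length can fail for every $\tau<(1-1/N)\mu$.

Skipping blocks can also be harmful in itself. Take the two-block problem of Theorem 3 with $\mu/2<\tau<\mu$. The full Jacobi method has only stationary limit points, while an admissible selective run converges to a nonstationary point.

We close this section with the two examples that prove Theorem 1(b). They use the following identity. If $x_1,\dots,x_q$ have mean $\bar x$, and $m_i$ is the mean of the $x_j$ with $j\ne i$, then

$$\sum_{j}\|x_j-\bar x\|^2=\Big(1-\frac1q\Big)\|x_i-m_i\|^2+\sum_{j\ne i}\|x_j-m_i\|^2. \tag{6}$$

In both examples $p\ge2$, $X=[-1,1]^N$, $G=0$, and

$$F(x)=-\frac\mu2\sum_{i\le p}\Big(x_i-\frac1p\sum_{j\le p}x_j\Big)^2+\phi\Big(\sum_{i\le p}x_i\Big),\qquad|\phi''|\le\frac\mu p .$$

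The Hessians of the two terms act on orthogonal subspaces, so $\|\nabla^2F\|\le\mu$. For $i>p$ we have $\Psi_i=V$, so $S^k=\{1,\dots,p\}$ obeys (R1).

Start with $x_1=\dots=x_p=y$, and break ties identically in these blocks, so that they remain equal. By (6), each of them minimizes

$$-\frac{\tau_p-\tau}{2}(u-y)^2+\phi\big(u+(p-1)y\big)\qquad\text{over }u\in[-1,1]. \tag{7}$$

**Example #1 – A quadratic problem below the threshold.** Let $a=\tau_p-\tau>0$ and $\phi(s)=as/2$. Up to a constant, (7) equals $-\frac a2u^2+a(y+\frac12)u$. It is minimized at $u=-\operatorname{sign}(y+\frac12)$, and at both endpoints when $y=-\frac12$. Hence

$$\big|y^{k+1}+\tfrac12\big|\le\max\big\{(1-\gamma^k)\big|y^k+\tfrac12\big|,\ \tfrac32\gamma^k\big\}.$$

By Lemma 5 below, $y^k\to-\frac12$. At the limit $x_1$ is interior and $\partial F/\partial x_1=a/2\ne0$.

**Example #2 – The threshold itself.** Let $\tau=\tau_p$. Take $\phi\ge0$ smooth, supported in $[-\frac14,\frac14]$, with $\phi'(0)\ne0$. Put $s=1$ if $y\ge0$ and $s=-1$ otherwise.

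At least one of the points $u=-s$ and $u=-s/2$ gives (7) its minimum value, zero. Choosing it yields $|y^{k+1}|\le\max\{(1-\gamma^k)|y^k|,\gamma^k\}$. By Lemma 5, $y^k\to0$. At the limit $\partial F/\partial x_1=\phi'(0)\ne0$.

## 4. Conclusions

For exact best responses on $\mu$-weakly convex problems, the constant $\mu$ in the condition inherited from [1] is optimal when all the selections of [1] are allowed. It drops to exactly $(1-1/N)\mu$ for the Jacobi method, and to exactly $(1-1/p)\mu$ when $p$ blocks are selected by value.

For an individual selective rule of type (R2), our results only place the critical weight in $[\tau_N,\mu]$. We have not treated inexact solutions, or the boundary case $\tau=\mu$ under (R3).

## 5. Appendix: Proofs

### 5.1 Intermediate results

**Lemma 4.** *Assume (A1)–(A6). Let $x\in X$, let $\hat x_i=x_i+d_i$ be best responses, and let $S\subseteq\mathcal N$ have $p$ elements. For $\gamma\in(0,1]$, the point $x^+=x+\gamma d_S$ satisfies*

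$$\sum_{i\in S}\Psi_i(x^+)\le\sum_{i\in S}\Psi_i(x)-\gamma\Big[p(\tau-\tau_p)-\frac\gamma2\big(\tau+(p-1)L_F\big)\Big]\|d_S\|^2 .$$

**Proof.** Write $y^i=(\hat x_i,x_{-i})$. The first-order condition for $\hat x_j$, tested at $x_j$, gives

$$g_j(\hat x_j)-g_j(x_j)\le-\nabla_jF(y^j)^Td_j-\tau\|d_j\|^2. \tag{8}$$

For $i\in S$, use the old response $\hat x_i$ as a candidate in the new subproblem:

$$\Psi_i(x^+)\le V(\hat x_i,x^+_{-i})+\frac\tau2(1-\gamma)^2\|d_i\|^2 .$$

The descent lemma and the convexity of the $g_j$ give

$$V(\hat x_i,x^+_{-i})\le V(y^i)+\sum_{j\in S\setminus\{i\}}\Big(\gamma\big[\nabla_jF(y^i)^Td_j+g_j(\hat x_j)-g_j(x_j)\big]+\frac{L_F\gamma^2}{2}\|d_j\|^2\Big).$$

Set $A_{ij}=(\nabla_jF(y^i)-\nabla_jF(y^j))^Td_j$. Using (8) and $\Psi_i(x)=V(y^i)+\frac\tau2\|d_i\|^2$, we obtain

$$\Psi_i(x^+)-\Psi_i(x)\le\Big(\frac{\tau\gamma^2}{2}-\tau\gamma\Big)\|d_i\|^2+\sum_{j\in S\setminus\{i\}}\Big(\gamma A_{ij}+\Big(\frac{L_F\gamma^2}{2}-\tau\gamma\Big)\|d_j\|^2\Big). \tag{9}$$

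The only nonzero blocks of $y^i-y^j$ are $d_i$ and $-d_j$. Therefore (A6) gives

$$A_{ij}+A_{ji}=-\big(\nabla F(y^i)-\nabla F(y^j)\big)^T(y^i-y^j)\le\mu\big(\|d_i\|^2+\|d_j\|^2\big).$$

So the sum of the $A_{ij}$ over ordered pairs of distinct indices in $S$ is at most $(p-1)\mu\|d_S\|^2=p\tau_p\|d_S\|^2$. Summing (9) over $i\in S$ proves the claim. □

**Lemma 5.** *Assume (2). If $a^k\ge0$ and $a^{k+1}\le\max\{(1-c\gamma^k)a^k,\ C\gamma^k\}$ for constants $c,C>0$, then $a^k\to0$.*

**Proof.** Fix $\epsilon>0$, and consider $k$ so large that $C\gamma^k\le\epsilon$ from then on. Since $\sum_k\gamma^k=\infty$, the sequence cannot stay above $\epsilon$ forever. Once it is at most $\epsilon$, it remains so. □

The last lemma records the standard regularized maximum.

**Lemma 6.** *For every $\sigma>0$ there is a convex $C^\infty$ function $M:\mathbb R^q\to\mathbb R$, nondecreasing in each argument, such that:*

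*(i) $M(a)\ge\max_ia_i$ and $M(a+t\mathbf 1)=M(a)+t$;*

*(ii) $M(a)=a_i$ if $a_i$ exceeds all other entries by more than $2\sigma$;*

*(iii) $\partial_iM(a)=0$ if $a_i<\max_ja_j-2\sigma$.*

**Proof.** Take $M(a)=\mathbb E\max_i(a_i+Z_i)$, where the $Z_i$ are independent with a smooth even density supported in $[-\sigma,\sigma]$. The lower bound is Jensen's inequality. The other properties follow directly from the formula. □

### 5.2 Proof of Theorem 1

Part (b) was proved in Examples #1 and #2. For (a), define

$$W(x)=\min_{|S|=p}\ \sum_{i\in S}\Psi_i(x),\qquad\text{so that}\qquad pV^*\le W\le pV.$$

By (R1), the set $S^k$ attains this minimum at $x^k$. It is also a candidate at $x^{k+1}$. Lemma 4 therefore gives, for $k\ge k_0$,

$$W(x^{k+1})\le W(x^k)-\frac p2(\tau-\tau_p)\,\gamma^k\|d^k_{S^k}\|^2 .$$

Summing over $k$ proves (4).

Let $i_k\in S^k$ minimize $\Psi_i(x^k)$ over $i$, and put $y^k=(\hat x^k_{i_k},x^k_{-i_k})$. For $k\ge k_0$,

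$$V(y^k)+\frac\tau2\|y^k-x^k\|^2=\min_i\Psi_i(x^k)\le\frac{W(x^{k_0})}{p}.$$

By coercivity, both $\{y^k\}$ and $\{y^k-x^k\}$ are bounded. Hence $\{x^k\}$ is bounded.

Suppose that a limit point $x^\infty$ is not a fixed point. Then there are $j$, $u\in X_j$ and a number $c$ with

$$V(u,x^\infty_{-j})+\frac\tau2\|u-x_j^\infty\|^2<c<V(x^\infty).$$

By continuity, there is $\delta>0$ such that $\Psi_j<c<V$ at all feasible points within $3\delta$ of $x^\infty$.

Let $\mathcal K=\{k:\|x^k-x^\infty\|\le2\delta\}$. For $k\in\mathcal K$ we have $V(y^k)\le\Psi_j(x^k)<c$. Thus $\|y^k-x^\infty\|>3\delta$, and so $\|d^k_{S^k}\|\ge\delta$. It follows from (4) that

$$\sum_{k\in\mathcal K}\gamma^k<\infty\qquad\text{and}\qquad\sum_{k\in\mathcal K}\|x^{k+1}-x^k\|<\infty .$$

The iterates come within $\delta$ of $x^\infty$ infinitely often. By the second inequality, they eventually never leave the ball of radius $2\delta$. The first inequality then contradicts $\sum_k\gamma^k=\infty$. □

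### 5.3 Proof of Theorem 2

We use a concave quadratic to cancel the proximal term at points whose blocks are all equal. Shallow wells then dictate the best responses.

**Step 1: Constants.** Put $\mu'=N\tau/(N-1)$, so that $\mu'<\mu$. Let $\ell$ be a Lipschitz constant of $v$, and let $m_i=m_i(x)$ be the mean of the blocks other than $i$. Define

$$T_i(x)=x_i-m_i-\lambda v(m_i).$$

By (6), $2\tau\|x_i-m_i\|^2\le2\mu'\|\Pi x\|^2$. We can therefore choose $\lambda\in(0,\frac12]$, depending only on $N,\tau,\mu,\ell$, so small that $\lambda\ell\le\frac18$ and the Jacobians satisfy

$$\|DT_i\|\le2,\qquad 2\tau\,DT_i^TDT_i\preceq2\mu'\,\Pi+\frac{\mu-\mu'}{2}I. \tag{10}$$

Every trap admits $s_0,r_0>0$ such that

$$y+s\,(v(y)+b)\in K\qquad\text{for }y\in K,\ \ 0\le s\le s_0,\ \ \|b\|\le r_0. \tag{11}$$

Near $\{\Phi=0\}$ this follows from Taylor's formula and compactness. On the rest of $K$, the function $\Phi$ is bounded above by a negative constant.

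If $N\ge3$, we also require $\lambda\le s_0$.

If $N=2$, let $v$ be the normalization of $(-y_2,y_1)+(1-\|y\|^2)y$ near the unit circle, cut off elsewhere. After fixing $\lambda$, take $\Phi(y)=(\|y\|^2-1)^2-\alpha^2$. For small $\alpha>0$ this is a trap. On the unit circle, $\|y+\lambda v(y)\|^2=1+\lambda^2$. Hence, for small $\alpha$,

$$y+\lambda v(y)\notin K\qquad\text{for all }y\in K. \tag{12}$$

**Step 2: The function.** Consider the sets

$$\begin{aligned}
\mathcal D&=\{(y,\dots,y):y\in K\},\\
\mathcal L_i&=\{x:\ x_j=y\text{ for all }j\ne i,\text{ for some }y\in K\},\\
\mathcal W_i&=\{x\in\mathcal L_i:T_i(x)=0\}.
\end{aligned}$$

The sets $\mathcal D$ and $\mathcal W_i$ are compact subsets of the closed set $\mathcal L_i$.

For $j\ne i$, the sets $\mathcal W_j$ and $\mathcal L_i$ are disjoint. If $N=2$, this is (12). If $N\ge3$, take a third index $l$. Then $x_j=x_l$ on $\mathcal L_i$, while $\|x_j-x_l\|=\lambda$ on $\mathcal W_j$.

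We can thus choose smooth functions $\zeta_0,\dots,\zeta_N$, with values in $[0,1]$ and pairwise disjoint compact supports, such that:

- $\zeta_0=1$ near $\mathcal D$;
- $\zeta_j=1$ near $\mathcal W_j$ for $j\ge1$;
- $\zeta_j=0$ on $\mathcal L_i$ for distinct $i,j\ge1$.

Let $B$ be a closed ball containing all the supports in its interior. Let $A(x)=w^T\bar x+A_0$, where $w\ne0$ and $A_0$ is large enough that $A\ge0$ on $B$.

Next, take a smooth compactly supported $q:[0,\infty)\to[0,\infty)$ with $q(t)=2\tau t$ near $0$ and $-(\mu-\mu')/8\le q'\le2\tau$. Define

$$\chi(z)=-\int_{\|z\|}^\infty q(t)\,dt,\qquad\chi_\sigma(z)=\sigma^2\chi(z/\sigma).$$

The function $\chi_\sigma$ is nonpositive and has its unique minimum at $0$. Near $0$ it equals $\chi_\sigma(0)+\tau\|z\|^2$. Its Hessian has eigenvalues of the form $q'(t)$ and $q(t)/t$, which lie in $[-(\mu-\mu')/8,\ 2\tau]$. Its values and its gradient are uniformly $O(\sigma)$ as $\sigma\to0$.

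Set

$$F=-\frac{\mu'}2\|\Pi x\|^2+H,\qquad H=\sum_{i=1}^N\zeta_i\,\chi_\sigma(T_i)+\sigma\zeta_0A+\frac\mu2\operatorname{dist}(x,B)^2 .$$

This function is coercive because $\mu>\mu'$. Inside $B$,

$$\nabla^2F=-\mu'\Pi+\sum_i\zeta_i\,DT_i^T\,\nabla^2\chi_\sigma(T_i)\,DT_i+O(\sigma),$$

and at most one term of the sum is nonzero at each point. By (10),

$$\|\nabla^2F\|\le\mu'+\frac{\mu-\mu'}2+O(\sigma).$$

Fix $\sigma$ so that the right-hand side is at most $\mu$.

Outside the supports, $F$ is a difference of two convex functions with $\mu$-Lipschitz gradients. Its Hessian therefore lies between $-\mu I$ and $\mu I$ almost everywhere. Hence $\nabla F$ is globally $\mu$-Lipschitz.

**Step 3: The best responses.** By (6) and the choice of $\mu'$, the objective in (3) equals, up to a term independent of $u$,

$$H(u,x_{-i})-\tau\,u^T(x_i-m_i). \tag{13}$$

If $x=(y,\dots,y)\in\mathcal D$, the linear term vanishes and $(u,x_{-i})\in\mathcal L_i$. On $\mathcal L_i$ we have $H\ge\chi_\sigma(T_i)$, and $H=\chi_\sigma(0)$ on $\mathcal W_i$. So the unique minimizer is $u=y+\lambda v(y)$.

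The function (13) grows quadratically in $u$, uniformly for $x$ near $\mathcal D$. Its minimizers are thus bounded, and limits of minimizers are minimizers. By compactness, for small $r$ and $x\in\Omega$, every minimizer places $(u,x_{-i})$ in the neighborhood of $\mathcal W_i$ where $H=\chi_\sigma(0)+\tau\|T_i\|^2$.

The first-order condition then gives $u=\frac12(x_i+m_i)+\lambda v(m_i)$. With $e=\Pi x$ and $\beta=\frac N{2(N-1)}\in(\frac12,1]$, this reads

$$d_i=\lambda v(m_i)-\beta e_i,\qquad m_i=\bar x-\frac{e_i}{N-1}. \tag{14}$$

Put $C=\ell+1/\lambda$. Reduce $r$ so that $r\le\frac12$, $Cr\le r_0$, $\zeta_0=1$ near $\Omega$, and $\|v(m_i)\|=1$ on $\Omega$. Then $\sum_i\nabla_iF=\sigma w\ne0$ on $\Omega$. Since $K$ has nonempty interior, so does $\Omega$. This proves (a).

**Step 4: Invariance.** Let $x\in\Omega$ and let $S$ obey (R2). Averaging (14) over $S$ gives (5). By (11), the new mean lies in $K$ whenever $\gamma\lambda\le s_0$.

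To control $e$, put

$$a_i=\|d_i\|^2-\lambda^2=\beta^2\|e_i\|^2-2\beta\lambda\,v(m_i)^Te_i .$$

Since $\sum_ie_i=0$,

$$\sum_iv(m_i)^Te_i=\sum_i\big(v(m_i)-v(\bar x)\big)^Te_i\le\ell\|e\|^2 .$$

Hence $\sum_ia_i\ge\beta\|e\|^2/4$. Rule (R2) selects the largest $a_i$, so

$$\sum_{i\in S}a_i\ge\frac{|S|}N\sum_ia_i\ge\frac{\beta\|e\|^2}{4N}.$$

Moreover, (14) gives $2e_i^Td_i=-a_i/\beta-\beta\|e_i\|^2$ and $\|d_i\|\le1$. The new deviation $e^+=e+\gamma\Pi d_S$ therefore satisfies

$$\|e^+\|^2\le\Big(1-\frac\gamma{4N}\Big)\|e\|^2+N\gamma^2 . \tag{15}$$

Thus $\Omega$ is invariant for $\gamma\le\bar\gamma\triangleq\min\{s_0/\lambda,\ r^2/(4N^2)\}$. The right-hand side of (15) is at most $\max\{(1-\frac\gamma{8N})\|e\|^2,\ 9N^2\gamma\}$, so Lemma 5 completes (b).

For (c), we have $\gamma\lambda\le s_0$ for all $\gamma\le1$. When $S=\mathcal N$, (14) gives directly

$$\|e^+\|\le(1-\gamma\beta+\gamma\lambda\ell)\|e\|\le(1-\gamma/4)\|e\|.\qquad\square$$

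### 5.4 Proof of Theorem 3

It suffices to treat $N=2$, since further blocks on which $F$ does not depend have $d_i=0$. Dividing $F$, $\tau$ and $\mu$ by $\tau$, we may assume $\tau=1<\mu$.

We give the first block one very short best response. It is legitimate to skip the block whenever it proposes this response. These pauses allow the iterates to spiral into a nonstationary point.

**Step 1: The problem.** Let

$$\varepsilon=\min\Big\{\frac1{10},\frac{\mu-1}{16}\Big\},\qquad Q=\frac{50}\varepsilon,\qquad 0<\eta<\frac\varepsilon Q,\qquad\nu=\varepsilon^2\eta .$$

Step 3 imposes one more upper bound on $\eta$, depending only on $\varepsilon$.

Write $x_1=(s,h)\in\mathbb R^2$ and $x_2=\eta t\in\mathbb R$. Let $X_1$ be the triangle with vertices

$$a^+=(1,0),\qquad a^0=(0,\nu),\qquad a^-=(-\varepsilon,0),$$

and let $X_2$ be the interval with endpoints $b^+=Q\eta$ and $b^-=-2\varepsilon^2\eta$.

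On each of these simplices, let $\theta_w$ be the barycentric coordinate of the vertex $w$, and put

$$\pi_w=\theta_w+1-2\sum_{w'}\theta_{w'}^2 .$$

Then $\pi_w$ equals $0$ at $w$ and $-1$ at the other vertices. Since $\sum_w\theta_w^2\le\max_w\theta_w$, there is $c_0>0$ such that, on the simplex,

$$\max_w\pi_w(u)\ge1-\max_w\theta_w(u)\ge c_0\operatorname{dist}(u,\text{vertices}). \tag{16}$$

Define five quadratic functions:

$$\begin{aligned}
f_w&=-\tfrac12\|x_1\|^2+\kappa\pi_w(x_1)-c_wt, && w\in\{a^+,a^0,a^-\},\\
f_w&=5\varepsilon^2-\tfrac12x_2^2+\kappa\pi_w(x_2)+c_ws-\tfrac\mu2s^2-h/\nu, && w\in\{b^+,b^-\},
\end{aligned}$$

where $(c_{a^+},c_{a^0},c_{a^-})=(0,1,2)$ and $(c_{b^+},c_{b^-})=(6\varepsilon,7\varepsilon)$. For small $\kappa>0$, each $f_w+\frac\mu2\|x\|^2$ is convex.

Up to terms $O(\kappa)$, the two families take the following values.

| Point | First family | Second family |
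|---|---|---|
| $(a^+,0)$ | $-\frac12$ | $\le5\varepsilon^2+7\varepsilon-\frac\mu2<-\frac12$ |
| $(a^0,0)$ | $-\frac12\nu^2$ | $5\varepsilon^2-1$ |
| $(a^-,0)$ | $-\frac12\varepsilon^2$ | $\le-\frac32\varepsilon^2$ |
| $(0,b^\pm)$ | $\le4\varepsilon^2$ | $\ge\frac92\varepsilon^2$ |
| $(0,0)$ | $0$ | $5\varepsilon^2$ |

Fix $\kappa$ small. At the point associated with a vertex $w$, the function $f_w$ is then strictly larger than the other four. Within its own family the margin is $\kappa$. At the origin, the second family lies strictly above the first.

Let $F=M((f_w)_w)$, with $M$ from Lemma 6 and $2\sigma$ smaller than all these margins. Then

$$F+\frac\mu2\|x\|^2=M\Big(\big(f_w+\tfrac\mu2\|x\|^2\big)_w\Big)$$

is convex, and (A1)–(A6) hold.

By Lemma 6, $\nabla F(0)$ is a convex combination of the gradients of the second family. Thus $\partial F/\partial s\ge6\varepsilon$ at the origin. Decreasing $s$ is feasible there, so the origin is not stationary.

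**Step 2: The best responses near the origin.** Consider either subproblem at $x=0$. Its objective takes a common value at all vertices, namely $0$ for the first block and $5\varepsilon^2$ for the second. By (16) and Lemma 6(i), it exceeds that value elsewhere by at least $\kappa c_0$ times the distance to the vertices.

Replacing $0$ by $x$ changes the objective by a function of $u$ whose Lipschitz constant is $O(\|x\|)$. Hence all best responses are vertices when $x$ is small.

Suppose also that $h=0$. By Lemma 6(ii), the subproblem values at the vertices are, up to a term common to each block,

$$a^+:\ -s,\qquad a^0:\ -t,\qquad a^-:\ \varepsilon s-2t,$$

$$b^+:\ 6\varepsilon s-Q\eta^2t,\qquad b^-:\ 7\varepsilon s+2\varepsilon^2\eta^2t .$$

In particular, $b^+$ is a best response exactly when $s\ge-\omega t$, where $\omega=(Q+2\varepsilon^2)\eta^2/\varepsilon$.

These comparisons divide the plane of $\xi=(s,t)$ into five cones $R_j=\operatorname{cone}(q^j,q^{j+1})$, with indices modulo 5 and

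$$q^1=(-1,-1),\quad q^2=(\omega,-1),\quad q^3=(2,1+\varepsilon),\quad q^4=(-\omega,1),\quad q^5=(-1,-\varepsilon).$$

We select the blocks as follows.

| Best responses | Occurs for $\xi$ in | $S^k$ | Direction $v^j$ |
|---|---|---|---|
| $a^+,b^-$ | $R_1$ | $\{1\}$ | $(1,0)$ |
| $a^+,b^+$ | $R_2$ | $\{1,2\}$ | $(1,Q)$ |
| $a^-,b^+$ | $R_3$ | $\{1\}$ | $(-\varepsilon,0)$ |
| $a^-,b^-$ | $R_4$ | $\{1,2\}$ | $(-\varepsilon,-2\varepsilon^2)$ |
| $a^0,b^-$ | $R_5$ | $\{2\}$ | $(0,-2\varepsilon^2)$ |

The remaining pair $(a^0,b^+)$ can occur only at $\xi=0$, and there we take $S^k=\{2\}$.

Since $\|a^0\|<|b^\pm|<\|a^\pm\|$, the block with the longest move is always selected when $x$ is small. The first block never moves toward $a^0$, so $h$ remains zero. In row $j$ the update is

$$\xi^+=\xi+\gamma\big(v^j+O(\|\xi\|)\big). \tag{17}$$

**Step 3: Convergence to the origin.** Let $U=\max_{1\le j\le5}\ell_j$, where

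$$\ell_1=-\frac{s+t}4,\quad\ell_2=\frac{6s}\varepsilon-\frac t8,\quad\ell_3=s+\frac{5t}\varepsilon,\quad\ell_4=-6s+\frac{4t}\varepsilon,\quad\ell_5=-s+\frac t4 .$$

Direct substitution gives

$$\ell_{j-1}(v^j)<0\quad\text{and}\quad\ell_j(v^j)<0\qquad\text{for every }j. \tag{18}$$

For $\omega=0$, the values on the generating rays are as follows, where "neg" marks a negative entry.

| | $q^1$ | $q^2$ | $q^3$ | $q^4$ | $q^5$ |
|---|---|---|---|---|---|
| $\ell_1$ | $1/2$ | $1/4$ | neg | neg | $(1+\varepsilon)/4$ |
| $\ell_2$ | neg | $1/8$ | $12/\varepsilon-(1+\varepsilon)/8$ | neg | neg |
| $\ell_3$ | neg | neg | $5/\varepsilon+7$ | $5/\varepsilon$ | neg |
| $\ell_4$ | neg | neg | $4/\varepsilon-8$ | $4/\varepsilon$ | $2$ |
| $\ell_5$ | $3/4$ | neg | neg | $1/4$ | $1-\varepsilon/4$ |

At both $q^j$ and $q^{j+1}$, the form $\ell_j$ is positive and strictly larger than every $\ell_i$ with $i\notin\{j-1,j\}$. Choose $\eta$ so small that this remains true for the actual $\omega$.

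By linearity, $U$ is then positive away from $0$, and hence comparable to $\|\xi\|$. Also, for some $c\in(0,1)$,

$$\ell_i\le(1-c)\,U\quad\text{on }R_j,\qquad i\notin\{j-1,j\}. \tag{19}$$

Take $r\in(0,1]$ so small that Step 2 applies on $\{U\le r\}$. After reducing $r$ and $c$ if necessary, (17)–(19) give, on this set and in row $j$,

$$\ell_i(\xi^+)\le\begin{cases}U(\xi)-c\gamma,& i\in\{j-1,j\},\\[2pt] (1-c)\,U(\xi)+C'\gamma,&\text{otherwise,}\end{cases}$$

for a constant $C'$.

If $U(\xi)\ge(C'+c)\gamma/c$, it follows that $U(\xi^+)\le U(\xi)-c\gamma\le(1-c\gamma)U(\xi)$. In the opposite case, which includes $\xi=0$, we have $U(\xi^+)\le C\gamma$ for a constant $C$. Therefore

$$U(\xi^+)\le\max\{(1-c\gamma)\,U(\xi),\ C\gamma\}.$$

Put $\bar\gamma=r/C$, and start at any point with $h=0$ and $U\le r$. The run stays in this set. By Lemma 5 it converges to the origin, which is not stationary. □
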